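# Learning with Abstain: A Characterization of Polynomial Time and Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the classes of transformations that are learnable with abstain from polynomial time and data. Over any input set able to encode bit strings, a class is learnable if and only if inequivalent descriptions differ on a short input, and a description of the target can be found in randomized polynomial time with an NP oracle that may consult the target. This holds unconditionally for learners with a public random tape, and for deterministic learners under a standard derandomization hypothesis. Hence every class with a polynomial equivalence test that gives counterexamples is learnable in this sense, and the learner returns the smallest description. If only the number of examples is bounded, neither randomness nor a hypothesis is needed: on infinite domains, linearly many examples suffice even for tree-to-word transducers with unrestricted copying.

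## 1 Introduction

This paper asks which classes of transformations can be learned from characteristic samples. In the model of Gold [8] and de la Higuera [5], a learner runs in polynomial time, and every target has a small sample such that the learner identifies the target from every correct extension of that sample. Positive results have been obtained one class at a time, from finite automata [19] to tree transducers [15]. The usual route goes through a normal form, a Myhill-Nerode theorem and a state merging algorithm.

Laurence, Lemay, Niehren, Staworko and Tommasi [14] took this route for sequential top-down tree-to-word transducers (STWs), and met an obstacle. Deciding whether some STW is consistent with a sample is NP-complete, and it remains so with one state [18]. They therefore allowed the learner to *abstain* on samples that are not characteristic. We determine what this model can learn, and in particular which kinds of hardness are still obstacles in it.

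Our main contribution is a characterization (Theorem 7). It concerns the strict version of the model, where the *total size* of a characteristic sample must be polynomial. It shows that NP-hardness is no obstacle, because a characteristic sample can stand in for an NP oracle. Hardness at the second level of the polynomial hierarchy is an obstacle (Theorem 14). The main consequence is that a polynomial equivalence test with counterexamples already implies learnability, with no need for a normal form (Corollary 8). For deterministic learners, the positive results assume a circuit lower bound that we have not been able to remove. They are unconditional for learners with one random tape, drawn in advance for all targets.

Our second contribution concerns the version used in [14], where only the *number* of examples is bounded. There we give an unconditional deterministic learner for every class whose examples can be checked in polynomial time, provided that the domain is infinite and decidable (Theorem 15).

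The closest general results that we know are due to Goldman and Mathias [9]. They introduced adversarial extensions of the sample to limit collusion between teacher and learner, and showed how a teacher can simulate deterministic query algorithms. The need for short distinguishing inputs underlies the negative results of [5]. Obtaining a polynomial time learner has remained a separate problem for each class. For deterministic parity automata, for example, the polynomial bounds of [1, 2] apply to subclasses, whereas Corollary 8 applies to the whole class.

The proof rests on one observation. A sample can carry witnesses for the NP questions whose answer is yes, and no extension of it can supply a witness for a question whose answer is no. The other tools are known: dominating sets in tournaments [12], isolation by hashing [25], learning with an NP oracle [3], and derandomization [11]. Our converse direction is a variant of Cai's simulation of symmetric alternation [4].

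## 2 Classes of transformations

**Inputs and Samples** We identify finite objects with binary strings, ordered by length and then lexicographically. We fix a set $X$ of *inputs*, decidable in polynomial time. A *transformation* $\tau$ is a partial function from $X$ to strings, viewed as the set of its *examples* $(x,\tau(x))$. A *sample* $S$ is a finite transformation. We write $\#S$ for its number of examples and $\|S\|$ for the length of its encoding. All polynomial bounds are taken nondecreasing.

The set $X$ is *rich* if there are polynomial time maps $\mathit{code}:\{0,1\}^*\to X$ and $\mathit{decode}:X\to\{0,1\}^*$ with $\mathit{decode}(\mathit{code}(z))=z$. Finite words and ultimately periodic words over two letters form rich sets. So do trees over $\{f^{(2)},a^{(0)}\}$, with
$$\mathit{code}(\varepsilon)=f(a,a),\qquad \mathit{code}(0z)=f(\mathit{code}(z),a),\qquad \mathit{code}(1z)=f(a,\mathit{code}(z)).$$
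The *pool* of a sample is $\mathit{Pool}(S)=\{\mathit{decode}(x)\mid x\in\mathit{dom}(S)\}$.

**Classes** A *class* consists of a set of nonempty strings called *descriptions*, decidable in polynomial time, and a transformation $[\![M]\!]$ for each description $M$. Descriptions are *equivalent* if they define the same transformation. For $\tau$ in the class, $M_\tau$ is its least description and $|\tau|=|M_\tau|$. There are fewer than $2^{m+1}$ descriptions of length at most $m$.

A class is *polynomial* if every $[\![M]\!]$ is total and $[\![M]\!](x)$ is computable in time polynomial in $|M|+|x|$. Languages are represented by their characteristic functions. Partial transformations are made total with a special output $\bot$, so samples may contain negative examples.

**Separation** A polynomial class is *separated* if there is a polynomial $p$ such that any two inequivalent descriptions of length at most $m$ differ on an input of length at most $p(m)$.

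A *separator* is a polynomial time function $\mathit{sep}$ such that inequivalent $M$ and $N$ always differ on the input $\mathit{sep}(M,N)$. By sorting its arguments, we may assume that it is symmetric. A class with a separator is separated, and its equivalence problem is in P.

*Example 1.* An STW has rules of the form $q(f(x_1,\dots,x_k))\to u_0\,q_1(x_1)\,u_1\cdots q_k(x_k)\,u_k$. Its smallest input tree can be exponentially large, so we encode trees by their minimal DAGs and output words by their LZ77 factorizations.

This class is polynomial. Running an STW on a DAG gives a straight-line program with one nonterminal per state and node. Its LZ77 factorization has polynomially many factors and is computed by compressed pattern matching [17].

The class also has a separator. If the domains differ, the product of the domain automata gives a witness with a small DAG. Otherwise, equivalence reduces to the equality of two morphisms on a context-free language whose derivation trees correspond to the inputs [22]. Plandowski's test set [21] checks this on polynomially many derivation trees, each with a DAG computable in polynomial time.

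*Example 2.* Deterministic parity automata, evaluated on ultimately periodic words, have a separator [1]. So do unambiguous finite automata, by the equivalence test for weighted automata [23]. Boolean circuits, with output $\bot$ on inputs of the wrong length, form a separated class. They have no separator unless P = NP.

## 3 Finding a Description with Witness Queries

In this section we introduce the search problem that will characterize learnability. Throughout, $\tau$ is total.

**Witness Queries** A *verifier* $V$ is a polynomial time machine that may ask for values of $\tau$. A *witness query* is a pair $(z,1^\ell)$. Its answer is yes if $V^\tau(z,y)$ accepts for some $y\in\{0,1\}^\ell$.

A *procedure* is a polynomial time machine that asks witness queries for a fixed verifier. Its time bound must hold whatever the answers are. Finitely many verifiers can be merged into one, and ordinary NP queries are the witness queries that ignore $\tau$.

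A *finder* for a class is a procedure $F$ that takes $1^m$ and a random string $r$ of polynomial length, and returns a list of descriptions. For every $\tau$ in the class with $|\tau|\le m$, the list $F^\tau(1^m,r)$ must contain a description of $\tau$ with probability at least $1/2$.

**Pivots** The same algorithm will serve in both directions of the characterization. Let $U\subseteq\{0,1\}^k$ carry an asymmetric relation, written "$u$ *survives* $v$". In particular, no element survives itself. Assume that a verifier, given suitable parameters, decides both the set $U$ and this relation.

**Algorithm 1** $\mathsf{pivots}$

1. $P:=$ the empty list
2. **repeat** $16(k+2)$ **times**
3. $\quad$ let $U'$ be the set of $u\in U$ that survive every member of $P$
4. $\quad$ **if** $U'=\emptyset$ **then return** $P$
5. $\quad$ draw a uniform affine map $h:\mathbb F_2^k\to\mathbb F_2^{k+2}$
6. $\quad$ append to $P$ the $u\in U'$ for which the string $h(u)\cdot u$ is least
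7. **return** $P$

The set $U'$ is never listed. Line 4 is one witness query. Line 6 is a prefix search with queries of the form "does $h(u)\cdot u$ begin with $z$ for some $u\in U'$?". So this is a procedure.

**Lemma 3.** *With probability at least $3/4$, no element of $U$ survives all the members of the list returned by $\mathsf{pivots}$.*

*Proof.* Consider a round with $n=|U'|\ge1$, and read the values of $h$ as integers. Since $2^k/n\ge1$, there is an integer $t$ with $2^k/n\le t\le 2^{k+1}/n$. Put $\pi=t/2^{k+2}$, so that $1/(4n)\le\pi\le1/(2n)$.

The values of $h$ are uniform and pairwise independent. A given $v\in U'$ is therefore the only element of $U'$ with $h(v)<t$ with probability at least
$$\pi-(n-1)\pi^2\ \ge\ \pi/2\ \ge\ 1/(8n).$$
In that event $v$ is chosen in line 6.

By asymmetry, there are at least $n^2/2$ pairs $(u,v)\in U'\times U'$ in which $u$ does not survive $v$. The expected number of elements removed in the round is thus at least $n/16$. After all rounds, the expected number of survivors is at most $2^k(15/16)^{16(k+2)}<1/4$. Markov's inequality concludes the proof. □

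**Lemma 4.** *Every polynomial class with a separator has a finder.*

*Proof.* Let $U$ be the set of descriptions of length at most $m$, padded injectively to $m+1$ bits. Say that $M$ survives $N$ if
$$[\![M]\!](x)=\tau(x)\ne[\![N]\!](x),\qquad\text{where }x=\mathit{sep}(M,N).$$
This relation is asymmetric because $\mathit{sep}$ is symmetric, and a verifier decides it. The finder returns the list computed by $\mathsf{pivots}$.

If $|\tau|\le m$, then $M_\tau\in U$, and $M_\tau$ survives every $N$ that does not describe $\tau$. By Lemma 3, with probability at least $3/4$ some member of the list describes $\tau$. □

*Example 5.* Boolean circuits have a finder. Bshouty et al. [3] proved that circuits are exactly learnable in randomized expected polynomial time from an NP oracle and equivalence queries, with circuits as hypotheses. Witness queries determine the number of variables, simulate the NP oracle, and find the least counterexample to a hypothesis. Stopping the algorithm at twice its expected time bound gives a finder.

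## 4 Learning with Abstain

### 4.1 Learning framework

Following [14], a *learner* $L$ is a deterministic algorithm that takes a sample $S$ and runs in time polynomial in $\|S\|$. It returns either *Null* or a description $N$ that is *consistent* with $S$, that is, $S\subseteq[\![N]\!]$.

A sample $C\subseteq\tau$ is *characteristic* for $\tau$ if there is a description $N$ of $\tau$ such that
$$L(S)=N\quad\text{for every sample } S \text{ with } C\subseteq S\subseteq\tau.$$
Thus the learner settles on one description, as in identification in the limit [7] and as the learner of [14] does. A class is *learnable with abstain from polynomial time and data* if, for some learner and some polynomial $q$, every $\tau$ in the class has a characteristic sample $C$ with $\|C\|\le q(|\tau|)$.

For many classes, such as circuits and finite automata, some consistent description can be built in polynomial time. Returning it in place of *Null* gives a learner in the original sense of [5].

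A learner *with public coins* also reads an infinite tape of random bits from left to right. We require a polynomial $q$ such that, with probability at least $3/4$ over the tape, the condition above holds for all $\tau$ simultaneously. Once such a tape is fixed, the learner is deterministic and is correct on every extension of every characteristic sample.

To dispense with the tape we use the following hypothesis. It is implied by the assumption used in [11] to derandomize computations with an NP oracle.

**(H)** For some $\epsilon>0$, some language decidable in time $2^{O(\ell)}$ with an NP oracle has no SAT-oracle circuits of size $2^{\epsilon\ell}$ at any sufficiently large input length $\ell$.

*Example 6.* It is not enough to write $M_\tau$ into an input and return the least consistent description in the pool. For $z\in\{0,1\}^m$, let $0z$ describe the function that maps $z$ to $\varepsilon$ and every other input to $1^m$. Let $1^{m+1}$ describe the constant function $1^m$. An extension of a sample of this constant function can add any of the smaller descriptions $0z$ to the pool. Each needs its own counterexample, so this learner requires $2^m$ examples.

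**Theorem 7.** *For a polynomial class over a rich set of inputs, the following conditions are equivalent:*

1. *the class is learnable with abstain from polynomial time and data by a learner with public coins;*
2. *the class is separated and has a finder.*

*Under* (H), *they are also equivalent to:*

3. *the class is learnable with abstain from polynomial time and data.*

*The implication from (3) to (2) holds without* (H).

**Corollary 8.** *Every polynomial class over a rich set of inputs that has a separator is learnable with abstain from polynomial time and data, with public coins or under* (H). *The learner can be chosen to return the least description of the target.*

This covers deterministic parity automata, unambiguous automata and STWs. For STWs, the total size of the compressed sample is polynomial in the size of the smallest STW. That STW may be exponentially smaller than the earliest normal form, and minimizing STWs is NP-hard [13]. Negative examples take the place of the domain automaton given in [14]. By Example 5, Theorem 7 also covers Boolean circuits.

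Clearly (3) implies (1). Sections 4.2 and 4.3 construct the learners, and Section 4.4 proves that (1) implies (2).

### 4.2 Learning Algorithm

We fix a class with a separation polynomial $p$ and a finder $F$.

**Fixing the Random Choices** We use the following theorem of Klivans and van Melkebeek [11]. For every $\epsilon>0$ there are a constant $c$ and a polynomial time algorithm with this property. Suppose it receives $1^s$, with $s$ sufficiently large, and the truth table of a function on $\ell=\lceil c\log s\rceil$ bits that has no SAT-oracle circuit of size $2^{\epsilon\ell}$. Then it returns a list of strings such that every SAT-oracle circuit of size $s$ that accepts at least half of its inputs accepts a string of the list, truncated to the right length.

**Lemma 9.** *Under* (H), *there are a deterministic procedure $A$ and a constant $m_0$ such that the list $A^\tau(1^m)$ contains a description of $\tau$, for every $\tau$ in the class and every $m\ge\max(|\tau|,m_0)$. Without* (H), *there is a procedure $A$ reading the public tape that has this property for $m_0=1$ with probability at least $3/4$.*

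*Proof.* In both cases, $A(1^m)$ obtains a list of seeds $r$ and concatenates the lists $F(1^m,r)$.

With public coins, we reserve for each $m$ in turn $2m+4$ fresh seeds on the tape. For a fixed $\tau$ with $|\tau|\le m$, all of them fail with probability at most $2^{-2m-4}$. The probability that this happens for some $m$ and some $\tau$ is at most $\sum_{m\ge1}2^{m+1}2^{-2m-4}=1/8$.

Now assume (H), and fix $M$ with $|M|\le m$. Witness queries about $[\![M]\!]$ are NP queries, since the class is polynomial. Inequivalence to $M$ is an NP query, since the class is separated. So the set of seeds $r$ for which $F^{[\![M]\!]}(1^m,r)$ contains a description equivalent to $M$ is recognized by a SAT-oracle circuit. This circuit has size $s(m)$, for a polynomial $s$ independent of $M$, and it accepts at least half of the seeds.

With NP queries, $A$ computes in polynomial time the truth table of the language of (H) at length $\lceil c\log s(m)\rceil$. It then takes the list of seeds given by [11]. For all sufficiently large $m$, this list contains a successful seed for each $M$. □

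**Running a Procedure on a Sample** We define $A^S(1^m)$ by running $A(1^m)$ and answering its queries from $S$. A query $(z,1^\ell)$ is answered yes if $V(z,y)$ accepts for some $y\in\mathit{Pool}(S)$ of length $\ell$. During this test, the verifier takes its values from $S$, and rejects if it asks for an input outside $\mathit{dom}(S)$.

**Algorithm 2** $\mathsf{learner}(S)$

1. **for** $m:=1,\dots,\#S$ **do**
2. $\quad$ **for** each description $N$ in the list $A^S(1^m)$, in order, **do**
3. $\qquad$ **if** $S\subseteq[\![N]\!]$ **then return** $N$
4. **return** *Null*

**Lemma 10.** *Algorithm 2 runs in polynomial time and returns a consistent description or abstains.*

*Proof.* The time bound of $A$ holds for arbitrary answers. Each answer costs at most $\#S$ runs of the verifier. Line 3 takes polynomial time because the class is polynomial. □

### 4.3 A Characteristic Sample

Fix $\tau$ in the class and put $m^*=\max(|\tau|,m_0)$. With public coins, fix also a tape for which Lemma 9 holds. We consider the runs $A^\tau(1^m)$ for $m\le m^*$, in which all queries are answered correctly. The sample $\mathit{CharSet}(\tau)$ is the restriction of $\tau$ to the following inputs:

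**($\mathbf{K_0}$)** $\mathit{code}(1^j)$ for $1\le j\le m^*$, and $\mathit{code}(M_\tau)$;

**($\mathbf{K_1}$)** for each query $(z,1^\ell)$ answered yes in these runs, the input $\mathit{code}(y)$ for one witness $y$, and all the inputs asked by $V^\tau(z,y)$;

**($\mathbf{K_2}$)** for each description $N$ returned by these runs with $[\![N]\!]\ne\tau$, a shortest input on which $[\![N]\!]$ and $\tau$ differ.

**Lemma 11.** *The size $\|\mathit{CharSet}(\tau)\|$ is polynomial in $|\tau|$.*

*Proof.* There are $m^*$ runs, each of length polynomial in $m^*$. So there are polynomially many inputs, and those of ($\mathbf{K_0}$) and ($\mathbf{K_1}$) have polynomial length. An input of ($\mathbf{K_2}$) has length at most $p(\max(|N|,|\tau|))$, and $|N|$ is polynomial in $m^*$. The outputs have polynomial length because they are computed from $M_\tau$ in polynomial time. None of these bounds depends on the tape. □

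**Lemma 12.** *The sample $\mathit{CharSet}(\tau)$ is characteristic for $\tau$.*

*Proof.* Let $\mathit{CharSet}(\tau)\subseteq S\subseteq\tau$ and $m\le m^*$. We show by induction on the number of queries that the runs $A^S(1^m)$ and $A^\tau(1^m)$ coincide. Suppose that they have coincided so far, so that they ask the same next query.

If its true answer is yes, then by ($\mathbf{K_1}$) a witness lies in $\mathit{Pool}(S)$, and $S$ contains every value needed to verify it. The answer from $S$ is therefore yes.

If the answer from $S$ is yes, then the verifier accepts some $y$ using only values in $S$. Since $S\subseteq\tau$, it also accepts $y$ with access to $\tau$. The true answer is therefore yes.

By ($\mathbf{K_0}$), we have $\#S\ge m^*$. So the first $m^*$ iterations of the learner go through a sequence of descriptions that does not depend on $S$. By Lemma 9, this sequence contains a description of $\tau$. Let $N^*$ be the first one. Every earlier description is inconsistent with $S$ by ($\mathbf{K_2}$), while $N^*$ is consistent with $S$. Hence the learner returns $N^*$. □

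Lemmas 9 to 12 prove that (2) implies (1), and that (2) implies (3) under (H).

*Proof of Corollary 8.* Lemma 4 gives condition (2). We change line 3 of Algorithm 2 so that it returns the least description in $\mathit{Pool}(S)\cup\{N\}$ that is equivalent to $N$. The separator makes this a polynomial time step. By ($\mathbf{K_0}$), the result is $M_\tau$ on every sample between $\mathit{CharSet}(\tau)$ and $\tau$. □

### 4.4 From Learners to Finders

For the converse, we apply the pivot algorithm to samples in place of descriptions.

**Lemma 13.** *Condition (1) of Theorem 7 implies condition (2).*

*Proof.* Let $L$ be the learner and $q$ its polynomial. Call a tape *good* if, with that tape, every $\tau$ has a characteristic sample $C_\tau$ of size at most $q(|\tau|)$.

For separation, fix a good tape and let $|\tau|,|\tau'|\le m$. If $\tau$ and $\tau'$ agree on the inputs of $C_\tau$ and $C_{\tau'}$, then $C_\tau\cup C_{\tau'}$ is contained in both transformations. The answer of $L$ on this union describes both, so $\tau=\tau'$. Distinct transformations thus differ on an input of length at most $q(m)$.

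The finder first draws the polynomially many tape bits that $L$ can read on a union of two samples of size at most $q(m)$. Let $U$ be the set of samples $S\subseteq\tau$ with $\|S\|\le q(m)$, padded injectively to $q(m)+1$ bits. Say that $S$ survives $T$ if
$$L(S\cup T)=L(S)\ne L(T),$$
where answers are compared literally and *Null* counts as an answer. This relation is asymmetric, since $S\cup T=T\cup S$. A verifier decides both $U$ and the relation. The finder runs $\mathsf{pivots}$ and returns the descriptions among the answers $L(T)$, for $T$ in the resulting list.

Let $|\tau|\le m$. With probability at least $(3/4)^2>1/2$, the tape is good and the conclusion of Lemma 3 holds. Then $C_\tau\in U$, and there is a pivot $T$ that $C_\tau$ does not survive. Since $C_\tau$ is characteristic, $L(C_\tau\cup T)=L(C_\tau)$. It follows that $L(T)=L(C_\tau)$, which describes $\tau$. □

This completes the proof of Theorem 7. We can now show that separation alone does not suffice.

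**Theorem 14.** *Unless the polynomial hierarchy collapses, there is a separated polynomial class over $\{0,1\}^*$ that is not learnable with abstain from polynomial time and data, even with public coins.*

*Proof.* A description is a pair $\langle\varphi,s\rangle$, where $\varphi$ is a Boolean circuit with two nonempty blocks of variables and $s$ is an assignment to the first block. Its length depends only on $\varphi$. It maps $\varepsilon$ to $\varphi$, each assignment $a$ of the second block to $\varphi(s,a)$, and every other input to $0$. This class is polynomial and separated.

Let $\tau_\varphi$ map $\varepsilon$ to $\varphi$ and every other input to $0$. Its descriptions are exactly the pairs $\langle\varphi,s\rangle$ such that $\varphi(s,a)=0$ for all $a$. Deciding whether there is such a pair is $\Sigma_2^p$-complete.

If the class is learnable, it has a finder by Lemma 13. Given $\varphi$, we run the finder on $\tau_\varphi$, with $m$ the common length of the pairs $\langle\varphi,s\rangle$. Its witness queries are NP queries, and one more NP query checks each description that it returns. Hence $\Sigma_2^p\subseteq\mathrm{RP}^{\mathrm{NP}}\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$. By the relativized Karp-Lipton theorem [10], the hierarchy collapses to $\Sigma_3^p$. □

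The finder of Lemma 13 recovers the very description on which the learner settles. So the same collapse follows from any learner, from polynomial time and data, that settles on a DNF formula with the fewest literal occurrences. Indeed, minimizing DNF formulas is $\Sigma_2^p$-complete [24]. In contrast, Corollary 8 shows that the NP-hardness of minimizing STWs does no harm.

### 4.5 Counting Examples Only

We now turn to the setting of [14]. Transformations are partial and all examples are positive. The learner also receives a description $D$ of the domain, for which membership is decidable. The bound is on the number of examples, which we measure against the size of the transducer, as in Lemma 13 of [14].

Call a class *checkable* if "$[\![M]\!](x)=w$" is decidable in time polynomial in $|M|+|x|+|w|$, and "$x\in\mathit{dom}([\![M]\!])$" is decidable.

Deterministic top-down tree-to-word transducers with arbitrary copying, reordering and regular look-ahead are checkable. One computes the output of every state on every subtree, replacing any word longer than $w$ by a marker. Context-free grammars, viewed as characteristic functions, are checkable too.

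**Theorem 15.** *Every checkable class has a deterministic polynomial time learner with abstain such that each $\tau$ with infinite domain has a characteristic sample of at most $8|\tau|$ examples. On its extensions the learner returns $M_\tau$.*

The learner combines the halving algorithm [16], the choice of least counterexamples [9], and identification by enumeration [7]. One long example pays for its running time, in the manner of the delaying arguments of Pitt [20].

For a finite set $W$ of descriptions, let $\mu_W(x)=w$ if $x\in[\![D]\!]$ and more than half of the members of $W$ map $x$ to $w$. Otherwise $\mu_W(x)$ is undefined.

The process $\mathsf{enumerate}(W,D)$ takes the descriptions $N$ in increasing order as its current guess. It compares $[\![N]\!]$ with $\mu_W$ on all inputs in turn, definedness included, and moves to the next guess at the first disagreement. If $\mu_W=\tau$, then after finitely many steps its guess is $M_\tau$ forever.

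**Algorithm 3** $\mathsf{halving}_D(S)$

1. $n:=1$; $W:=$ the set of descriptions of length $1$
2. **loop**
3. $\quad$ **if** $W=\emptyset$ **then**
4. $\qquad$ $n:=2n$; **if** $2^n>\|S\|$ **then return** *Null*
5. $\qquad$ $W:=$ the set of descriptions of length at most $n$
6. $\quad$ **else if** some example of $S$ belongs to $[\![M]\!]$ for at most half of the $M\in W$ **then**
7. $\qquad$ take such an example $(x,w)$ with $x$ least; $W:=\{M\in W\mid[\![M]\!](x)=w\}$
8. $\quad$ **else exit** the loop
9. run $\mathsf{enumerate}(W,D)$ for $\|S\|$ steps
10. **if** it has a current guess $N$ and $S\subseteq[\![N]\!]$ **then return** $N$ **else return** *Null*

*Proof of Theorem 15.* By line 4, we always have $|W|=O(\|S\|+1)$. Line 7 at least halves $W$, so it is executed at most $n+1$ times for each value of $n$. The algorithm therefore runs in polynomial time.

Let $m=|\tau|$. Consider the ideal run of the loop on the infinite set $S=\tau$, with the test of line 4 omitted. Once $n\ge m$, the description $M_\tau$ stays in $W$. So $n$ ranges over powers of two smaller than $2m$, and the loop ends with some set $W^*$. The exit condition and $[\![D]\!]=\mathit{dom}(\tau)$ give $\mu_{W^*}=\tau$.

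Let $T$ be the set of examples chosen in line 7 during this run. Summing $n+1\le2n$ over the values of $n$ gives $\#T<8m$. Let $t$ be the number of steps after which $\mathsf{enumerate}(W^*,D)$ has settled on $M_\tau$. Since the domain is infinite, $\tau$ has an example $e$ of length at least $\max(t,2^{2m})$.

Let $T\cup\{e\}\subseteq S\subseteq\tau$. The example $e$ ensures that line 4 does not abstain while $n<2m$. At each iteration, the least example of $\tau$ that satisfies the test of line 6, if there is one, belongs to $T$. It is therefore also the least such example of $S$. So the loop follows the ideal run and ends with $W^*$. Line 9 then reaches $M_\tau$, which is returned. □

## 5 Conclusion

We characterized learning with abstain from polynomial time and data by two conditions: separation and the existence of a finder. In this model an equivalence test with counterexamples can replace a normal form and a Myhill-Nerode theorem. When only examples are counted, not even decidability of equivalence is needed.

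These results also show the limits of what the model guarantees. Our samples carry coded witnesses, or one very long example, and allowing arbitrary correct extensions does not prevent this. The samples of [14] have a merit that the definition does not record: they are read off the structure of the transducer.

Two questions remain. The first is whether (H) can be removed from Theorem 7. The second concerns the stronger model in which a characteristic sample must be computable in polynomial time from a description [1, 6]. There a separator is necessary, since by the proof of Lemma 13 it suffices to compare two descriptions on the inputs of their samples. We do not know which classes with a separator are learnable in that model.
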